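\documentclass[11pt]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\Cl}{\mathcal C}
\newcommand{\Hs}{\mathcal H}
\newcommand{\En}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Sc}{\mathsf S_{\mathcal C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\operatorname{\overline{tr}}}
\newcommand{\Rej}{\operatorname{Rej}}
\newcommand{\Hi}{\operatorname{Hi}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\allowdisplaybreaks

\title{Lifting state tests to tests of the completely depolarizing channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
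\maketitle

\begin{abstract}
Let $\Cl$ be a compact set of $\dout$-dimensional states that excludes the maximally mixed state $\tau$. We study the task of distinguishing the completely depolarizing channel from channels that map some pure $\din$-dimensional input into $\Cl$. Let $\Sc(\ell)$ be the number of copies needed to test $\tau$ against $\Cl$ with false-alarm probability $e^{-\ell}$. We show that
(i) $O(\din\,\Sc(\din))$ non-adaptive queries always suffice;
(ii) if $\rho\preceq K\tau$ on $\Cl$ for a constant $K$, every non-adaptive tester needs $\Omega(\din\,\Sc(\din))$ queries;
(iii) if also $\rho\succeq\tau/K$ on $\Cl$, coherent adaptive testers save at most a factor $O(\ln(\din\dout))$.
It follows that the non-adaptive lower bound $\Omega((\din^{1.5}\dout+\din^2)/\varepsilon^2)$ of Ghosh, Jackson and Datta is optimal in the induced trace distance, so no analysis of their hard family can improve it. For $\varepsilon\le1/2$, the same bound holds for adaptive testers up to a logarithm, improving their $\Omega(\din\dout/\varepsilon^2)$.
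\end{abstract}

\tableofcontents

\section{Introduction}

Let $\tau:=I/\dout$, and let $\N(X):=\tr(X)\tau$ be the completely depolarizing channel with input dimension $\din$. Ghosh, Jackson and Datta~\cite{GJD} recently proved lower bounds for distinguishing $\N$ from channels that are $\varepsilon$-far from it in diamond distance. Their bounds are $\Omega((\din^{1.5}\dout+\din^2)/\varepsilon^2)$ for non-adaptive testers and $\Omega(\din\dout/\varepsilon^2)$ for adaptive ones. They leave open whether these can be improved, and whether the crossover at $\dout\sim\sqrt{\din}$ is an artefact of the proof.

Their hard channels hide a state $\rho$ behind an unknown input direction $v$:
\begin{equation}\label{eq:hitmiss}
 \M_{v,\rho}(X):=\tr(P_vX)\,\rho+\tr[(I-P_v)X]\,\tau,\qquad P_v:=|v\rangle\langle v|.
\end{equation}
The outcome $P_v$ is called a \emph{hit}. A tester that knows nothing about $v$ obtains one hit per $\din$ queries, which turns a copy lower bound for testing $\rho$ into a query lower bound $\din$ times larger. The tester also has to work out which queries were hits. The construction makes sense for any state testing problem, so we ask:

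\begin{center}
\textit{How much harder does a state testing problem become when the state is hidden behind an unknown input direction?}
\end{center}

\begin{problem}\label{prob}
Let $\din,\dout\ge2$, and let $\Cl$ be a nonempty compact set of states on $\mathbb C^{\dout}$ with $\tau\notin\Cl$. Given queries to a channel $\M$, decide with success probability at least $2/3$ between
\begin{align*}
 H_0&:\ \M=\N,\\
 H_1&:\ \M(P_v)\in\Cl\ \text{ for some unit vector }v\in\mathbb C^{\din}.
\end{align*}
\end{problem}

For $\ell\ge1$, let $\Sc(\ell)$ be the least $k$ for which some $0\preceq T\preceq I$ satisfies
\[
 \tr(T\tau^{\otimes k})\le e^{-\ell},\qquad \tr(T\rho^{\otimes k})\ge2/3\quad\text{for all }\rho\in\Cl .
\]
For $r\ge1$, a majority vote over $O(r)$ runs improves these numbers to $e^{-r\ell}$ and $0.95$. In particular,
\begin{equation}\label{eq:amplify}
 \Sc(r\ell)=O(r)\,\Sc(\ell).
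\end{equation}

\subsection{Results}

We show that Problem~\ref{prob} is governed by the state problem at false-alarm probability $e^{-\din}$. Suppose that $\rho\preceq K\tau$ for all $\rho\in\Cl$. Then the coherent non-adaptive query complexity is
\begin{equation}\label{eq:main}
 \Theta_K\bigl(\din\,\Sc(\din)\bigr),
\end{equation}
where the subscript means that the constants depend only on $K$. The lower bound (Theorem~\ref{thm:na}) uses only the channels~\eqref{eq:hitmiss}. The upper bound (Theorem~\ref{thm:up}) covers every channel in $H_1$ and needs no bound on the eigenvalues. If also $\rho\succeq\tau/K$ on $\Cl$, then coherent adaptive testers save at most a factor $O_K(\ln(\din\dout))$ (Theorem~\ref{thm:ad}).

For mixedness testing, $\Sc(\ell)$ has order $(\dout\sqrt\ell+\ell)/\varepsilon^2$. The two non-adaptive bounds of~\cite{GJD} are its two terms at $\ell=\din$, multiplied by $\din$.

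\begin{corollary}[Induced trace distance]\label{cor:induced}
For $0<\varepsilon\le1$, the non-adaptive query complexity of distinguishing $\M=\N$ from $\max_v\|\M(P_v)-\tau\|_1\ge\varepsilon$ is $\Theta((\din^{1.5}\dout+\din^2)/\varepsilon^2)$.
\end{corollary}

The crossover is therefore real for this distance. Any better diamond-distance bound must use channels that are $\varepsilon$-far only on entangled inputs. The adaptive bound of~\cite{GJD}, in contrast, can be improved without changing the hard family.

\begin{corollary}[Adaptive testers]\label{cor:adaptive}
For $0<\varepsilon\le1/2$, every coherent adaptive tester that distinguishes $\M=\N$ from $\|\M-\N\|_\diamond\ge\varepsilon$ needs
\[
 \Omega\left(\frac1{\varepsilon^2}\left(\din\dout+\frac{\din^{1.5}\dout}{\sqrt{\ln(\din\dout)}}+\frac{\din^2}{\ln(\din\dout)}\right)\right)
\]
queries. For $\varepsilon\le1/4$, the same holds for testing whether $\M$ is a state-replacement channel or is $\varepsilon$-far in diamond distance from all such channels.
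\end{corollary}

Other choices of $\Cl$ give other rates.

\begin{corollary}[Further examples]\label{cor:examples}
Let $0<\varepsilon\le1/2$. The non-adaptive complexity of Problem~\ref{prob} is
\begin{enumerate}
\item[(a)] $\Theta((\din^{1.5}\sqrt{\dout}+\din^2)/\varepsilon^2)$ if $\Cl$ consists of the diagonal states with $\|\rho-\tau\|_1\ge\varepsilon$;
\item[(b)] $\Theta(\din(\din+\ln\dout)/\varepsilon^2)$ if $\dout$ is a power of two and $\Cl$ consists of the states $(I+\varepsilon\sigma)/\dout$ with $\sigma\ne I$ a Pauli string.
\end{enumerate}
\end{corollary}

The corollaries are proved in Appendix~\ref{app:cor}. Table~\ref{tab} compares the bounds with earlier ones.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
\textbf{Testing task}&\textbf{Access model}&\textbf{Query complexity}\\
\hline
Diamond or induced trace distance&Non-adaptive&$O(\din^2\dout/\varepsilon^2)$~\cite{FFGO,BOW}\\
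Diamond or induced trace distance&Non-adaptive&$\Omega((\din^{1.5}\dout+\din^2)/\varepsilon^2)$~\cite{GJD}\\
Diamond or induced trace distance&Adaptive&$\Omega(\din\dout/\varepsilon^2)$~\cite{GJD}\\
\hline
Any $\Cl$&Non-adaptive&$O(\din\Sc(\din))$, Thm.~\ref{thm:up}\\
$\rho\preceq K\tau$ on $\Cl$&Non-adaptive&$\Omega_K(\din\Sc(\din))$, Thm.~\ref{thm:na}\\
$\tau/K\preceq\rho\preceq K\tau$ on $\Cl$&Adaptive&$\widetilde\Omega_K(\din\Sc(\din))$, Thm.~\ref{thm:ad}\\
Induced trace distance&Non-adaptive&$\Theta((\din^{1.5}\dout+\din^2)/\varepsilon^2)$, Cor.~\ref{cor:induced}\\
Diamond distance, $\varepsilon\le1/2$&Adaptive&$\widetilde\Omega((\din^{1.5}\dout+\din^2)/\varepsilon^2)$, Cor.~\ref{cor:adaptive}\\
\hline
\end{tabular}
\caption{Testing $\N$ with coherent, ancilla-assisted testers, for $\varepsilon\le1$. The notation $\widetilde\Omega$ hides one factor of $\ln(\din\dout)$.}
\label{tab}
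\end{table}

For the non-adaptive lower bound, we turn the hardness of $\Cl$ into a prior whose second moment is at most $e^{\din}$. We then insert this prior into the low-hit estimate of~\cite{GJD}.

The adaptive lower bound needs a different argument, since earlier outputs may help the tester to aim at $v$. We study the tester's state jointly with $j$ extra copies of $v$, in a Schatten norm of logarithmic order. A hit at level $j$ is controlled by level $j+1$. Damping the likelihood ratio more strongly at higher levels makes this hierarchy close. Likelihood ratios for different numbers of hits need not commute, so we define the damping through an auxiliary pointer.

For the upper bound, we dominate the tests for all directions $v$ by one observable. This multiplies the false-alarm probability by only $O(4^{\din})$.

Some bound on the eigenvalues is necessary in~\eqref{eq:main}. For $\Cl=\{|0\rangle\langle0|\}$ and $\dout=6\din$, it suffices to send $2\din$ maximally mixed inputs and look for the outcome $0$, although $\Sc(\din)\ge(\din-1)/\ln\dout$. We do not determine the complexity in diamond distance, or whether the logarithm in Theorem~\ref{thm:ad} is needed. We make no claim about running time.

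\subsection{Related Work}

\paragraph{State and Distribution Testing:}
Mixedness testing at constant confidence takes $\Theta(\dout/\varepsilon^2)$ copies~\cite{OW15}. O'Donnell and Wadhwa~\cite{OWa} introduced the quantum form of the second-moment method. The dependence of classical uniformity testing on the confidence was settled in~\cite{DGPP}. For arbitrary sets of Gaussian shifts, \cite[Theorem~2]{Blocks} compares the hardness of testing with the smallest second moment of a prior. Our auxiliary Lemma~\ref{lem:prior} is a version of that principle for states. We claim no novelty for the principle, and include a proof for completeness. It passes between samples and Gaussians using Hoeffding's decomposition and Bhattacharyya's variance bound; compare the Gaussian encoding in~\cite{KLM}.

\paragraph{Channel Testing:}
Incoherent tests of $\N$ were studied in~\cite{FFGO}, general targets in~\cite{RASDG}, and unitary targets in~\cite{CWZ}. The closest work is~\cite{GJD}. We take from it the family~\eqref{eq:hitmiss}, the low-hit estimate, and the truncation after $m$ hits, which follows Das and Wilde~\cite{DW}. Wang and Zhang~\cite{WZ} lift sample lower bounds to a different model, with queries to block-encodings.

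\paragraph{Techniques:}
Small-error complexity also governs the direct sum theorem of Blais and Brody~\cite{BB}. The level-by-level summation in Section~\ref{sec:na} resembles that of~\cite{GKKRW}. Our adaptive argument is inspired by the uniform smoothness of Schatten norms~\cite{BCL} and by Neveu's use of powers of martingales to prove hypercontractivity~\cite{Neveu}. The pointer is von Neumann's measurement model. Our upper bound is a relative of the quantum OR test~\cite{HLM}.

\section{Notation and Preliminaries}

\subsection{Operator notation}

Write $A=\mathbb C^{\din}$ and $B=\mathbb C^{\dout}$. Random variables are in boldface. Operators are padded with identities on registers that are not displayed. We write $\ntr$ for the trace divided by the dimension, and $\ntr_B$ for the normalized partial trace over the last copy of $B$. Schatten norms are $\|\cdot\|_p$. Their normalized versions are $|X|_1:=\ntr\sqrt{X^\dagger X}$ and $|X|_2^2:=\ntr X^\dagger X$.

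Let $\mathsf E$ be the Euclidean space of traceless Hermitian operators on $B$, with $\langle\theta,\theta'\rangle:=\ntr\theta\theta'$. We identify a state $\rho$ with $\theta:=\dout\rho-I\in\mathsf E$, and regard tensors in $\mathsf E^{\otimes j}$ as operators on $B^{\otimes j}$.

For a Haar-random unit vector $\bm v\in A$,
\begin{equation}\label{eq:haar}
 \E P_{\bm v}^{\otimes j}=c_j\Pi_j,\qquad c_j:=\binom{\din+j-1}{j}^{-1},
\end{equation}
where $\Pi_j$ projects onto the symmetric subspace and $\tr\Pi_j=1/c_j$.

\subsection{Access models}

A coherent non-adaptive tester applies $\M^{\otimes n}$ to part of an arbitrary state and measures all registers jointly. A coherent adaptive tester may apply arbitrary channels to its memory between queries. Both may be randomized. Let $J_\M:=\sum_{i,j}|i\rangle\langle j|\otimes\M(|i\rangle\langle j|)$ and $\Hs_t:=A_1B_1\cdots A_tB_t$. We use the standard description of testers, rescaled to have trace one.

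\begin{lemma}[\cite{GW,CDP}]\label{lem:comb}
For every $n$-query tester there are states $\omega_t$ on $\Hs_t$, with
\[
 \omega_0=1,\qquad \omega_t=\omega_t'\otimes\tau_{B_t},\qquad \tr_{A_t}\omega'_t=\omega_{t-1},
\]
and an operator $0\preceq M\preceq I$, such that each channel $\M$ is rejected with probability
\[
 \tr\bigl[M\omega_n^{1/2}(\dout J_\M)^{\otimes n}\omega_n^{1/2}\bigr].
\]
For a non-adaptive tester, $\omega_n=\omega_A\otimes\tau^{\otimes n}$ for a state $\omega_A$ on $A_1\cdots A_n$.
\end{lemma}

Since $\dout J_\N=I$, a correct tester has $\tr M\omega_n\le1/3$. Hence $\|\omega_n^{1/4}M\omega_n^{1/4}\|_2^2\le1/3$. By Cauchy--Schwarz, every $X\succeq0$ satisfies
\begin{equation}\label{eq:cs}
 \tr[M\omega_n^{1/2}X\omega_n^{1/2}]\le3^{-1/2}\,\|\omega_n^{1/4}X\omega_n^{1/4}\|_2 .
\end{equation}

\subsection{Hard priors}

For a prior on $\Cl$, let $\bm\theta,\bm\theta'$ be independent draws, and put
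\[
 \mu_j:=\E\langle\bm\theta,\bm\theta'\rangle^j=|\E\bm\theta^{\otimes j}|_2^2\ge0,\qquad
 \xi_k:=\E(I+\bm\theta)^{\otimes k}.
\]
Suppose that $\bm x:=s\langle\bm\theta,\bm\theta'\rangle$ satisfies $\E e^{\bm x}\le e^\ell$. Its moments are nonnegative, so $\E e^{|\bm x|}\le2e^\ell$ and $\E(|\bm x|-\ell)_+^j\le2\,j!$. Minkowski's inequality gives
\begin{equation}\label{eq:moments}
 s^j\mu_j\le(\ell+2j)^j\qquad(j\ge1).
\end{equation}

\begin{lemma}[Hard prior]\label{lem:prior}
Suppose that $\rho\preceq K\tau$ on $\Cl$. For every $\ell\ge1$ there are a number $s=\Omega_K(\Sc(\ell))$ and a prior on $\Cl$ such that
\[
 \E e^{s\langle\bm\theta,\bm\theta'\rangle}\le e^\ell
 \qquad\text{and}\qquad
 s|\bm\theta|_2^2\le10\,\dout\ell\quad\text{almost surely}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

\section{Non-adaptive Coherent Lower Bound}\label{sec:na}

\begin{theorem}[Non-adaptive lower bound]\label{thm:na}
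Suppose that $\rho\preceq K\tau$ on $\Cl$. Every coherent non-adaptive tester for Problem~\ref{prob} needs $\Omega_K(\din\,\Sc(\din))$ queries, even if the alternative is restricted to the channels $\M_{v,\rho}$ with $\rho\in\Cl$.
\end{theorem}

\subsection{Hard family and hit records}

We draw $\bm\theta$ from a prior and choose the direction independently from the Haar measure. Complex conjugation preserves that measure. We may therefore name the direction so that $\dout J_\M=I+P_{\bm v}\otimes\bm\theta$.

For $S\subseteq[t]$, let $P_S^v$ be the product of $P_v$ on the registers $A_i$ with $i\in S$ and $I-P_v$ on those with $i\in[t]\setminus S$. For a sequence $F=(F_k)_{k\ge0}$ of operators on $B^{\otimes k}$, define
\begin{equation}\label{eq:lift}
 F_t^v:=\sum_{S\subseteq[t]}P_S^v\otimes(F_{|S|})_{B_S}\quad\text{on }\Hs_t,
\end{equation}
where the registers in $B_S$ are taken in increasing order. Thus $\xi_n^v=\E(I+P_v\otimes\bm\theta)^{\otimes n}$.

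\subsection{Proof of Theorem~\ref{thm:na}}

\begin{proof}
Apply Lemma~\ref{lem:prior} with $\ell=\din$, and put $m:=\lfloor s/50\rfloor$. By Markov's inequality, the records with more than $m$ hits contribute at most
\[
 \E\sum_{|S|>m}\tr(\omega_AP_S^{\bm v})\le\frac n{\din(m+1)}
\]
to the rejection probability.

We treat the other records as in~\cite[Lemma~3]{GJD}. Their contribution to $\E\xi_n^{\bm v}$ is
\[
 X=\sum_{T\subseteq[n]}W_T\otimes(\E\bm\theta^{\otimes|T|})_{B_T},\qquad
 W_T:=\E\sum_{S\supseteq T,\ |S|\le m}P_S^{\bm v}.
\]
By~\eqref{eq:haar}, $0\preceq W_T\preceq c_{|T|}I$. Also $\sum_{|T|=j}W_T\preceq\binom mjI$. Terms with different $T$ are orthogonal because $\bm\theta$ is traceless. Therefore
\[
 \|\omega_n^{1/4}X\omega_n^{1/4}\|_2^2
 =\sum_T\mu_{|T|}\tr(\omega_A^{1/2}W_T\omega_A^{1/2}W_T)
 \le\sum_{j\ge0}\binom mjc_j\mu_j .
\]
For $j\ge1$, Eqn.~\eqref{eq:moments} gives
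\[
 \binom mjc_j\mu_j\le\frac{m^j\mu_j}{\din(\din+1)\cdots(\din+j-1)}
 \le\left(\frac{\din+2j}{50\max\{\din,j/e\}}\right)^j\le\left(\frac7{50}\right)^j.
\]
The sum is at most $50/43$. By~\eqref{eq:cs},
\[
 \frac23\le\sqrt{\frac{50}{129}}+\frac n{\din(m+1)} .
\]
Hence $n\ge\din(m+1)/25\ge\din s/1250$.
\end{proof}

\section{Adaptive Coherent Lower Bound}

\begin{theorem}[Adaptive lower bound]\label{thm:ad}
Suppose that $\tau/K\preceq\rho\preceq K\tau$ on $\Cl$, and let $\ell:=\max\{1,\din/\ln(\din\dout)\}$. Every coherent adaptive tester for Problem~\ref{prob} needs $\Omega_K(\din\,\Sc(\ell))$ queries, even if the alternative is restricted to the channels $\M_{v,\rho}$ with $\rho\in\Cl$. In particular, it needs $\Omega_K(\din\,\Sc(\din)/\ln(\din\dout))$ queries.
\end{theorem}

The last sentence follows from~\eqref{eq:amplify}. Throughout this section we assume the hypothesis of the theorem. We fix a correct tester, a prior on $\Cl$ and an integer $m\ge0$.

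\subsection{Splitting into low-hit and high-hit events}

For a sequence $F$, put $(\partial F)_k:=F_{k+1}-F_k\otimes I$. We apply~\eqref{eq:lift} also to sequences that carry one extra factor $B$, and place that factor on $B_{t+1}$. Then
\begin{equation}\label{eq:rec}
 F_{t+1}^v=F_t^v\otimes I+(\partial F)_t^v\otimes(P_v)_{A_{t+1}} .
\end{equation}

A Hermitian operator $Y$ on $B^{\otimes m}$ defines a sequence. For $k\le m$, let $Y_k$ be its normalized partial trace onto the first $k$ factors. For $k>m$, let $Y_k:=Y\otimes I$. Since $\ntr_B(\partial Y)_k=0$, Eqn.~\eqref{eq:rec} and Lemma~\ref{lem:comb} give $\tr(\omega_nY_n^v)=\ntr Y$. Define
\[
 \Rej(Y):=\E\tr[M\omega_n^{1/2}Y_n^{\bm v}\omega_n^{1/2}],\qquad
 \Hi(Y):=\E\sum_{|S|>m}\tr\bigl[\omega_n\bigl(P_S^{\bm v}\otimes(Y_{|S|})_{B_S}\bigr)\bigr].
\]
For $Y\succeq0$, both lie in $[0,\ntr Y]$. Being linear, both are $1$-Lipschitz in $|\cdot|_1$.

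The sequence defined by $Y=\xi_m$ agrees with $\xi$ for $k\le m$. So the two experiments have the same low-hit terms. Their total masses are both one, so they also have the same high-hit mass. It follows that, for every Hermitian $Y$,
\begin{equation}\label{eq:master}
 \frac23\le\Rej(\xi_m)+\Hi(\xi_m)\le\Rej(Y)+\Hi(Y)+2|\xi_m-Y|_1 .
\end{equation}
For $Y\succeq0$, Markov's inequality and~\eqref{eq:rec} also give
\begin{equation}\label{eq:markov}
 (m+1)\Hi(Y)\le\sum_{t<n}\E\tr[\omega_n(P_{\bm v})_{A_{t+1}}Y_n^{\bm v}]
 =\sum_{t<n}\E\tr\bigl[\omega_{t+1}\bigl(Y_t^{\bm v}\otimes(P_{\bm v})_{A_{t+1}}\bigr)\bigr].
\end{equation}

\subsection{Stopping and damping the likelihood ratio}

Define the energy of step $k$ by
\[
 \En_k:=\ntr\bigl[(\partial\xi)_k\,(\xi_k^{-1}\otimes I)\,(\partial\xi)_k\bigr].
\]

\begin{lemma}[Energy bound]\label{lem:energy}
If $\E e^{s\langle\bm\theta,\bm\theta'\rangle}\le e^\ell$ and $k\le s/(2K)$, then $\En_k\le4\ell/s$.
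\end{lemma}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

If the $\xi_k$ commuted, we would discard the paths on which $\xi_k$ exceeds $e^L$ and work with the supermartingales $e^{\kappa L}\xi_k^{1-\kappa}$. The next lemma supplies a noncommutative substitute.

\begin{lemma}[Stopping]\label{lem:stop}
Let $L\ge2$, and suppose that $|\bm\theta|_2^2\le\eta$ almost surely. There are sequences $F(\kappa)$ of positive semidefinite operators, for $0\le\kappa\le1$, with the following properties.
\begin{enumerate}
\item[(a)] $F(\kappa)_k$ is nondecreasing in $\kappa$, with $F(\kappa)_0\le e^{\kappa L}$ and $F(\kappa)_k\preceq e^LI$.
\item[(b)] For $\kappa\le1/2$ and $F=F(\kappa)$, there are Hermitian $D_k,V_k$ on $B^{\otimes(k+1)}$ such that
\begin{gather*}
 (\partial F)_k\preceq D_k,\qquad
 \begin{pmatrix}F_k\otimes I&D_k\\D_k&V_k\end{pmatrix}\succeq0,\qquad
 V_k\preceq K^2F_k\otimes I,\\
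 \ntr_B\Bigl(D_k+\frac\kappa{4K^2}V_k\Bigr)\preceq0,\qquad \ntr_BV_k\preceq\eta F_k .
\end{gather*}
\item[(c)] The operator $Y:=F(0)_m$ satisfies $Y_k\preceq F(0)_k$ for all $k$, and
\[
 |\xi_m-Y|_1=O(K)\Bigl(\frac1L\sum_{k<m}\En_k\Bigr)^{1/4}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:stop}.\end{proof}

\subsection{A hierarchy over copies of the hidden direction}

Fix an integer $\alpha\ge3$. For $X,\omega\succeq0$, let
\[
 Q(X|\omega):=\tr\bigl(\omega^{1/(2\alpha)}X\omega^{1/(2\alpha)}\bigr)^\alpha
 =\tr\bigl(X^{1/2}\omega^{1/\alpha}X^{1/2}\bigr)^\alpha .
\]
This is increasing in $X$. If $\omega$ is a state on the whole space, H\"older's inequality gives
\begin{equation}\label{eq:holder}
 \tr\omega X\le\|\omega^{1/4}X\omega^{1/4}\|_2\le Q(X|\omega)^{1/\alpha}.
\end{equation}
Epstein's theorem~\cite{Epstein} states that $Q(X|\omega)$ is concave in $\omega$. It is also nonnegative and homogeneous of degree one in $\omega$, and hence increasing in $\omega$. With $\omega_t$ padded by identities, we obtain
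\begin{align}
 Q(X|\omega_{t+1})&\le Q(X|\omega_t)&&\text{for $X$ on }\Hs_t\otimes A^{\otimes j},\label{eq:Q1}\\
 Q(X|\omega_{t+1})&\le\din\,Q(X|\omega_t)&&\text{for $X$ on }\Hs_t\otimes A_{t+1}\otimes A^{\otimes j}.\label{eq:Q2}
\end{align}
On each right-hand side, the trace is over the stated space of $X$. For~\eqref{eq:Q1}, average $\omega_{t+1}$ over the unitaries on $A_{t+1}$ and use concavity. For~\eqref{eq:Q2}, use $\omega'_{t+1}\preceq\din\,\omega_t\otimes I$. This holds because $\omega_t\otimes I/\din$ is the average of $\din^2$ Weyl conjugates of $\omega'_{t+1}$.

\begin{lemma}[One-step inequality]\label{lem:trace}
Let $Z,H,D,V$ be Hermitian, with $Z\succeq0$, $Z+D\succeq0$,
$\left(\begin{smallmatrix}H&D\\D&V\end{smallmatrix}\right)\succeq0$ and $V\preceq K^2H$. If $0<p\le1/(2\alpha K)$, then
\[
 \tr(Z+D)^\alpha\le\tr Z^\alpha+\alpha\tr[Z^{\alpha-1}(D+\alpha pV)]+\alpha^2p^{2-\alpha}\tr[H^{\alpha-1}V].
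\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:trace}.\end{proof}

Now set
\begin{equation}\label{eq:params}
 \kappa:=\frac{12K^2\alpha}{\din},\qquad L:=\frac1{200\kappa},\qquad J:=\Bigl\lfloor\frac1{2\kappa}\Bigr\rfloor,\qquad \kappa_j:=(j+1)\kappa .
\end{equation}
When $L\ge2$, take the sequences of Lemma~\ref{lem:stop}. For $0\le j\le J$, define
\[
 X_{t,j}:=\E\bigl[F(\kappa_j)_t^{\bm v}\otimes P_{\bm v}^{\otimes j}\bigr]\ \text{ on }\Hs_t\otimes A^{\otimes j},\qquad
 N_j(t):=c_j^{1-\alpha}\,Q(X_{t,j}|\omega_t).
\]

\begin{lemma}[Hierarchy]\label{lem:hier}
Suppose that $L\ge2$ and $2^\alpha\ge2n\eta\din^2$. Then $N_j(t)\le2e^{(j+1)\alpha/100}$ for all $j\le J$ and $t\le n$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Boundary values.}
Write $\Lambda:=e^{\alpha/100}$. By~\eqref{eq:haar} and Lemma~\ref{lem:stop}(a),
\[
 N_j(0)\le e^{\alpha\kappa_jL}\le\Lambda^{j+1},\qquad N_J(t)\le e^{\alpha L}\le\Lambda^{J+1}.
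\]

\textbf{Step 2: One query.}
Fix $j<J$, so that $\kappa_j\le1/2$. Let $F=F(\kappa_j)$, with $D_k,V_k$ as in Lemma~\ref{lem:stop}(b). Write $[X]:=\omega_{t+1}^{1/(2\alpha)}X\omega_{t+1}^{1/(2\alpha)}$. Let $\bm P:=P_{\bm v}^{\otimes(j+1)}$ act on $A_{t+1}\otimes A^{\otimes j}$, and put
\[
 Z:=[X_{t,j}],\qquad H:=[\E F_t^{\bm v}\otimes\bm P],\qquad
 D:=[\E D_t^{\bm v}\otimes\bm P],\qquad V:=[\E V_t^{\bm v}\otimes\bm P].
\]
By~\eqref{eq:rec}, $0\preceq[X_{t+1,j}]\preceq Z+D$. The operators $H,D,V$ are the images of $(F_k\otimes I),(D_k),(V_k)$ under one completely positive map, which acts trivially on the last factor $B$. So they inherit the block inequality, $V\preceq K^2H$, and the two partial trace inequalities of Lemma~\ref{lem:stop}(b).

Apply Lemma~\ref{lem:trace} with $p:=3(j+1)/\din$. This is allowed because $\alpha p=\kappa_j/(4K^2)$. Both $Z$ and $H$ act trivially on $B_{t+1}$. Taking the trace over this register first gives
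\[
 \tr[Z^{\alpha-1}(D+\alpha pV)]\le0,\qquad \tr[H^{\alpha-1}V]\le\eta\tr H^\alpha .
\]
By~\eqref{eq:Q1}, $\tr Z^\alpha\le Q(X_{t,j}|\omega_t)$. If we regard $A_{t+1}$ as one more copy of $A$, then $\E F_t^{\bm v}\otimes\bm P\preceq X_{t,j+1}$. So~\eqref{eq:Q2} gives $\tr H^\alpha\le\din Q(X_{t,j+1}|\omega_t)$. Since $\alpha p\le1$,
\[
 Q(X_{t+1,j}|\omega_{t+1})\le Q(X_{t,j}|\omega_t)+\eta\din p^{-\alpha}Q(X_{t,j+1}|\omega_t).
\]
The ratio $c_{j+1}/c_j=(j+1)/(\din+j)$ lies between $1/\din$ and $p/3$. Hence
\[
 N_j(t+1)\le N_j(t)+\eta\din^2\,3^{-\alpha}N_{j+1}(t).
\]

\textbf{Step 3: Induction.}
By assumption, $n\eta\din^23^{-\alpha}\le1/(2\Lambda)$. Summing over $t$ gives
\[
 \max_tN_j(t)\le\Lambda^{j+1}+\frac1{2\Lambda}\max_tN_{j+1}(t).
\]
The lemma follows by downward induction from $j=J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ad}}

\begin{proof}
Take $s$ and the prior from Lemma~\ref{lem:prior}. We may assume that $n\le\din s$. Set
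\[
 \eta:=10\dout\ell/s,\qquad \alpha:=\lceil100\ln(\din\dout)\rceil,\qquad m:=\lfloor\lambda s\rfloor,
\]
where $\lambda\le1/(2K)$ is a small positive constant depending only on $K$. Define $L$ by~\eqref{eq:params}. Then $\ell=O_K(\max\{1,L\})$.

\medskip\noindent\textbf{Case 1: $L<2$.}
Here $\ell=O_K(1)$. By Jensen's inequality,
\[
 |\xi_m-I|_1^2\le\sum_{j\ge1}\binom mj\mu_j\le\E e^{m\langle\bm\theta,\bm\theta'\rangle}-1\le e^{\lambda\ell}-1 .
\]
So $|\xi_m-I|_1\le0.01$ for small $\lambda$. Take $Y=I$. Then $\Rej(Y)\le1/3$, and~\eqref{eq:markov} gives $\Hi(Y)\le n/(\din(m+1))$.

\medskip\noindent\textbf{Case 2: $L\ge2$.}
Lemma~\ref{lem:energy} gives $\sum_{k<m}\En_k\le4\lambda\ell$. For small $\lambda$, the operator $Y$ of Lemma~\ref{lem:stop}(c) therefore satisfies $|\xi_m-Y|_1\le0.01$. Since $\ell\le\din$, we have $2n\eta\din^2\le20\din^4\dout\le2^\alpha$, so Lemma~\ref{lem:hier} applies.

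Level $0$ bounds the rejection probability. Indeed $\E Y_n^{\bm v}\preceq X_{n,0}$, so~\eqref{eq:cs} and~\eqref{eq:holder} give
\[
 \Rej(Y)\le3^{-1/2}N_0(n)^{1/\alpha}\le3^{-1/2}\,2^{1/\alpha}e^{0.01}<0.59 .
\]
Level $1$ bounds the probability of a hit. By~\eqref{eq:holder} and~\eqref{eq:Q2}, each summand in~\eqref{eq:markov} is at most
\[
 \bigl(\din\,c_1^{\alpha-1}N_1(t)\bigr)^{1/\alpha}\le\frac{(2\din^2)^{1/\alpha}e^{0.02}}{\din}\le\frac3{\din}.
\]

In both cases, \eqref{eq:master} yields
\[
 \frac23\le0.61+\frac{3n}{\din(m+1)} .
\]
Thus $n\ge\din(m+1)/60\ge\lambda\din s/60=\Omega_K(\din\Sc(\ell))$.
\end{proof}

\section{Non-adaptive Coherent Upper Bound}

\begin{theorem}[Upper bound]\label{thm:up}
For every $\Cl$, Problem~\ref{prob} can be solved by a joint measurement on $O(\din\,\Sc(\din))$ copies of the Choi state $J_\M/\din$.
\end{theorem}

\begin{proof}
\textbf{Step 1: A test for one direction.}
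By majority voting, there is a state test on $k=O(\Sc(\din))$ copies with false-alarm probability at most $e^{-6\din}$ and power at least $0.95$. Let $n:=100\din k$. Given $n$ Choi states, order them at random and measure $\{P_v,I-P_v\}$ on each reference register. If there are at least $k$ hits, run the state test on the outputs of the first $k$ hits. Otherwise accept. Let $T^v$ be the rejection operator.

Under $H_0$ the Choi state is maximally mixed, so $|T^v|_2^2\le\ntr T^v\le e^{-6\din}$. Under $H_1$, let $w$ be the complex conjugate of an input whose output $\rho$ lies in $\Cl$. A hit for $w$ has probability $1/\din$ and leaves the output in state $\rho$. By Chebyshev's inequality, $T^w$ has expectation at least $0.9$.

\textbf{Step 2: Suppressing high degrees.}
Write $T^v=\sum_{S\subseteq[n]}(t^v_{|S|})_S$, where $t_j^v$ acts on $j$ sites $AB$ and has zero partial trace over each of them. The operator $T^v$ depends affinely on the copy of $P_v$ at each site. Tracing out a site removes that dependence. So the entries of $t_j^v$ are polynomials of degree at most $j$ in $P_v$.

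Now take $8n$ Choi states, and let $U^v$ be the average of $T^v$ over all sets of $n$ of them. Then $0\preceq U^v\preceq I$, and $U^v=\sum_jU_j^v$, where
\[
 U_j^v:=\binom nj\binom{8n}j^{-1}\sum_{S\subseteq[8n],\,|S|=j}(t_j^v)_S .
\]
Orthogonality gives $|U^v_j|_2^2\le8^{-j}\binom nj|t_j^v|_2^2$. Hence $\sum_j8^j|U_j^v|_2^2\le|T^v|_2^2\le e^{-6\din}$.

\textbf{Step 3: One observable for all directions.}
The polynomials of degree at most $j$ in $P_v$ form a unitarily invariant space of functions on the sphere, of dimension $c_j^{-2}\le4^{\din+j}$. By transitivity, its reproducing kernel equals this dimension on the diagonal. So each such polynomial $f$ satisfies $|f(w)|^2\le4^{\din+j}\E|f(\bm v)|^2$. Apply this to the coordinates of $U_j^vx$, for an arbitrary vector $x$. Together with Cauchy--Schwarz, this gives
\[
 (U^w)^2\preceq\sum_j2^{j+1}(U_j^w)^2\preceq G:=2\cdot4^{\din}\sum_j8^j\,\E(U_j^{\bm v})^2 .
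\]

The tester uses the rejection operator $9G(I+9G)^{-1}$. Under $H_0$ it rejects with probability at most $9\ntr G\le18\cdot4^{\din}e^{-6\din}<1/3$. Since $x\mapsto9x/(1+9x)$ is operator monotone, the rejection operator dominates $0.9\,(U^w)^2$. Under $H_1$ its expectation is therefore at least $0.9^3>2/3$.
\end{proof}

\appendix

\section{Hard priors and their energy}\label{app:gauss}

Let $\bm g$ be a standard Gaussian vector in $\mathsf E$. The Gaussian observation of $\theta$ with precision $u>0$ is $\bm y_u:=\theta+\bm g/\sqrt u$. The map $f\mapsto q$, where $q(\theta):=\E f(\bm y_u)$, is a bijection on polynomials. The Hermite expansion of $f$ about $\theta$ gives
\begin{equation}\label{eq:hermite}
 \E|f(\bm y_u)|^2=\sum_{j\ge0}\frac{|\nabla^jq(\theta)|_2^2}{j!\,u^j}.
\end{equation}

\begin{lemma}\label{lem:transfer}
Suppose that $\rho\preceq K\tau$ on $\Cl$, and let $\beta>0$. Let $f:\mathsf E\to[0,1]$ satisfy $\E f(\bm y_u)\le\beta$ at $\theta=0$ and $\E f(\bm y_u)\ge0.99$ on $\Cl$. Then some test on at most $100Ku$ copies has false-alarm probability at most $16\beta$ and power at least $2/3$ on $\Cl$.
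\end{lemma}

\begin{proof}
Polynomials are dense in Gaussian $L^4$, and the likelihood ratios of the shifts in $\Cl$ are bounded in $L^2$. So we may replace $f$ by a real polynomial with $\E f^2\le4\beta$ at $0$ and $\E(f-1)^2\le0.04$ on $\Cl$. Let $q$ correspond to $f$ as above.

Put $\nu:=Ku$. Take $\bm k\sim\mathrm{Poisson}(\nu)$ copies and measure
\[
 \hat q:=\sum_{S\subseteq[\bm k]}\nu^{-|S|}\bigl(\nabla^{|S|}q(0)\bigr)_{B_S}.
\]
For real polynomials $q,q'$, we claim that
\[
 \E\tr[\rho^{\otimes\bm k}\hat q\,\hat q']
 =\sum_{j\ge0}\frac{\tr[\rho^{\otimes j}\,\nabla^jq(\theta)\,\nabla^jq'(\theta)]}{j!\,\nu^j}.
\]
For $q=e^{\langle X,\cdot\rangle}$ and $q'=e^{\langle X',\cdot\rangle}$, we have $\hat q=(I+X/\nu)^{\otimes\bm k}$, and both sides equal $\exp(\langle X+X',\theta\rangle+\tr(\rho XX')/\nu)$. Comparing Taylor coefficients in $X,X'$ proves the claim.

For $q'=q$ and $\rho\preceq K\tau$, the right-hand side is at most~\eqref{eq:hermite}. The same applies to $q-1$. Reject when the outcome is at least $1/2$. By Markov's inequality, the two errors are at most $16\beta$ and $0.16$. Accept outright if $\bm k>100\nu$, which has probability at most $0.01$.
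\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
\textbf{Step 1: An optimal prior.}
Fix $s>0$. By compactness, some prior minimizes $\chi:=\E e^{s\langle\bm\theta,\bm\theta'\rangle}$. Put $p_j(z):=s^j\E\langle z,\bm\theta\rangle^j/j!$, extended to complex $z$ as a polynomial. Perturbing the prior towards a point mass shows that $\sum_jp_j(\theta)\ge\chi$ on $\Cl$. So for each $\theta\in\Cl$ there is a $j\ge0$ with $|p_j(\theta)|\ge2^{-j-1}\chi$.

\textbf{Step 2: A Gaussian test.}
Let $\Gamma:=2^{100}$ and $u:=8\Gamma^2s$. Given $\bm y_u$, add independent imaginary noise to obtain $\theta+\bm z$, where $\bm z:=(\bm g+i\bm g')/\sqrt u$. Reject if $|p_j(\theta+\bm z)|\ge\Gamma^{-j}2^{-j-1}\chi$ for some $j$. Wick's formula gives $\E|p_j(\bm z)|^2=(2s/u)^js^j\mu_j/j!$. By Markov's inequality and a union bound, the false-alarm probability is at most
\[
 \frac4{\chi^2}\sum_j\frac{s^j\mu_j}{j!}=\frac4\chi .
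\]

Now take $\theta\in\Cl$ and $j$ as in Step 1. For a uniform angle $\bm\phi$, the vectors $\bm z$ and $e^{i\bm\phi}\bm z$ have the same law. For fixed $z$, write $p_j(\theta+\zeta z)=p_j(\theta)\prod_r(1-\zeta w_r)$, with at most $j$ factors and $w_r\ne0$. We have $|1-e^{i\phi}w_r|\ge|\sin(\phi+\arg w_r)|$, and $-\ln|\sin\bm\phi|$ is nonnegative with mean $\ln2$. By Markov's inequality, the product has modulus at least $\Gamma^{-j}$ with probability at least $0.99$. So the power is at least $0.99$.

\textbf{Step 3: Choosing $s$.}
If $\chi\ge e^{6\ell}$, Lemma~\ref{lem:transfer} gives $\Sc(\ell)\le800K\Gamma^2s$. Hence $\chi<e^{6\ell}$ for $s=\Sc(\ell)/(1600K\Gamma^2)$. Dividing $s$ by $6$ reduces this bound to $e^\ell$, by Jensen's inequality.

Since $\dim\mathsf E<\dout^2$, we have $\E|\bm\theta|_2^2\le\dout\sqrt{\mu_2}$. So $s\,\E|\bm\theta|_2^2\le5\dout\ell$ by~\eqref{eq:moments}. Condition the prior on $s|\bm\theta|_2^2\le10\dout\ell$, an event of probability at least $1/2$. The exponential moment becomes at most $4e^\ell\le e^{3\ell}$. Dividing $s$ by $3$ completes the proof.
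\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $u:=s/2\ge Kk$. Take any operator $O$ on $B^{\otimes k}$, and let $q(\theta):=\tr(\rho^{\otimes k}O)$. Fix $\rho\in\Cl$. Write $O=\sum_{S\subseteq[k]}O_S$, where $O_S$ lies in the tensor power, over the sites in $S$, of $\{X:\tr\rho X=0\}$. These terms are orthogonal for the inner product $\tr(\rho^{\otimes k}X^\dagger X')$, and $q(\theta+x)=\sum_S\ntr(O_Sx^{\otimes S})$. Cauchy--Schwarz and $\tau\preceq K\rho$ give
\[
 |\nabla^jq(\theta)|_2^2\le(j!)^2\binom kj\sum_{|S|=j}|O_S|_2^2
 \le j!\,(Kk)^j\sum_{|S|=j}\tr(\rho^{\otimes k}O_S^\dagger O_S).
\]
By~\eqref{eq:hermite}, the polynomial $f$ corresponding to $q$ satisfies $\E|f(\bm y_u)|^2\le\tr(\rho^{\otimes k}O^\dagger O)$ on $\Cl$.

Let $\bm\theta_r$ be the coordinates of $\bm\theta$ in an orthonormal basis of $\mathsf E$. Put $C_r:=\E\bm\theta_r(I+\bm\theta)^{\otimes k}$, so that $\En_k=\sum_r\ntr(C_r\xi_k^{-1}C_r)$. Let $f_r$ be the polynomial obtained from $O=C_r\xi_k^{-1}$. Averaging over the prior gives
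\[
 \sum_r\E\bm\theta_rf_r(\bm y_u)=\En_k,\qquad \sum_r\E|f_r(\bm y_u)|^2\le\En_k .
\]
By Cauchy--Schwarz, $\En_k\le w(u):=\E\bigl|\E[\bm\theta\mid\bm y_u]\bigr|_2^2$.

The I-MMSE formula~\cite{GSV} states that $\frac d{du}I(\bm\theta;\bm y_u)=\frac12(\E|\bm\theta|_2^2-w(u))$. So the law of $\bm y_s$ has relative entropy $\frac12\int_0^sw$ with respect to its law at $\theta=0$. By Jensen's inequality, this relative entropy is at most $\ln\E e^{s\langle\bm\theta,\bm\theta'\rangle}\le\ell$. Since $w$ is nondecreasing, $w(s/2)\le4\ell/s$.
\end{proof}

\section{Proof of the stopping lemma}\label{app:stop}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
\textbf{Step 1: Factoring $\xi$.}
Define
\[
 \phi_0:=1,\qquad R_k:=(\phi_k^\dagger)^{-1}\xi_{k+1}\phi_k^{-1},\qquad
 \phi_{k+1}:=R_k^{1/2}\phi_k,\qquad \Delta_k:=R_k-I .
\]
Then $\phi_k^\dagger\phi_k=\xi_k$, $\ntr_B\Delta_k=0$ and $|\Delta_k\phi_k|_2^2=\En_k$. The hypothesis on $\Cl$ gives $I/K\preceq R_k\preceq KI$.

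Moreover, $\Delta_k=\E[\bm W\otimes\bm\theta]$, where $\bm W:=(\phi_k^\dagger)^{-1}(I+\bm\theta)^{\otimes k}\phi_k^{-1}\succeq0$ has mean $I$. The Kadison--Schwarz inequality gives $\Delta_k^2\preceq\E[\bm W\otimes\bm\theta^2]$. Hence $\ntr_B\Delta_k^2\preceq\eta I$.

\textbf{Step 2: The pointer.}
Let $\hat x$ and $\hat p$ be position and momentum on $L^2(\mathbb R)$. Fix a smooth unit vector supported in $[0,1]$, and dilate it to a unit vector $\varphi$ supported in $[0,L]$. Since $L\ge2$, we have $\|(|\hat p|+\hat p^2)\varphi\|=O(1/L)$.

The unitary $R_k^{-i\hat p}$ shifts the pointer by $\ln R_k$. For $k\le m$, define maps $\psi_k:B^{\otimes k}\to B^{\otimes k}\otimes L^2(\mathbb R)$ and operators $F(\kappa)_k$ by
\[
 \psi_0:=\varphi,\qquad \psi_{k+1}:=\mathbf 1[\hat x\le L]\,R_k^{1/2-i\hat p}\,\psi_k,\qquad
 F(\kappa)_k:=\psi_k^\dagger e^{\kappa(L-\hat x)}\psi_k .
\]
The pointer always has compact support inside $(-\infty,L]$. So these operators are well defined and nondecreasing in $\kappa$, and $F(\kappa)_0\le e^{\kappa L}$. For $k\ge m$, put $F(\kappa)_{k+1}:=F(\kappa)_k\otimes I$ and $D_k=V_k=0$.

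\textbf{Step 3: Parts (a) and (b).}
Fix $k<m$, and put $G:=e^{\kappa(L-\hat x)/2}\psi_k\otimes I_B$. Dropping the indicator gives
\[
 F(\kappa)_{k+1}\preceq G^\dagger R_k^{1-\kappa}G .
\]
At $\kappa=1$ this reads $F(1)_{k+1}\preceq F(1)_k\otimes I$, which completes (a).

For (b), put $D_k:=G^\dagger(R_k^{1-\kappa}-I)G$ and $V_k:=G^\dagger\Delta_k^2G$. For $1/K\le r\le K$ and $\kappa\le1/2$, we have
\[
 |r^{1-\kappa}-1|\le|r-1|\le K,\qquad
 r^{1-\kappa}-1\le(1-\kappa)(r-1)-\frac\kappa{4K^2}(r-1)^2,
\]
the last by Taylor's theorem. Together with Step 1, these give all of (b). At $\kappa=0$ we obtain $\ntr_BF(0)_{k+1}\preceq F(0)_k$. Hence $Y_k\preceq F(0)_k$ and $|\psi_m|_2\le1$.

\textbf{Step 4: The disturbance.}
Take normalized traces in (b) at $\kappa=1/L$ and sum over $k$. Since $\ntr V_k\ge|\Delta_k\psi_k|_2^2$ and $F(1/L)_0\le e$,
\begin{equation}\label{eq:disturbed}
 \sum_{k<m}|\Delta_k\psi_k|_2^2\le4eK^2L .
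\end{equation}
Let $o_k:=\ntr[(\phi_k\otimes\varphi)^\dagger\psi_k]$, so that $o_0=1$. The indicator fixes $\varphi$, and $\ntr_B\Delta_k=0$. Therefore
\[
 o_{k+1}-o_k=\ntr\Bigl[(\phi_k\otimes\varphi)^\dagger\bigl(R_k^{1-i\hat p}-I-(1-i\hat p)\Delta_k\bigr)\psi_k\Bigr],
\]
where $\hat p$ acts to the left, on $\varphi$. For real $p$ and $r\ge1/K$, Taylor's theorem gives
\[
 |r^{1-ip}-1-(1-ip)(r-1)|\le K(|p|+p^2)(r-1)^2 .
\]
As $R_k$ and $\hat p$ commute, it follows that
\[
 |o_{k+1}-o_k|\le K\,\|(|\hat p|+\hat p^2)\varphi\|\;|\Delta_k\phi_k|_2\,|\Delta_k\psi_k|_2 .
\]
Cauchy--Schwarz and~\eqref{eq:disturbed} give $|1-o_m|=O(K^2)(L^{-1}\sum_{k<m}\En_k)^{1/2}$. Finally,
\[
 |\xi_m-Y|_1\le2\,|\phi_m\otimes\varphi-\psi_m|_2\le2\sqrt{2|1-o_m|},
\]
which proves (c).
\end{proof}

\section{Proof of the one-step inequality}\label{app:trace}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Block positivity implies that $D$ is supported on the range of $H$ and that $DH^{-1}D\preceq V$, with the inverse taken on that range. For $x\ge0$ and $h,h'>0$,
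\[
 x^{\alpha-2}\le\frac{p\,x^{\alpha-1}}h+\Bigl(\frac hp\Bigr)^{\alpha-2},\qquad
 h^{\alpha-2}+h'^{\,\alpha-2}\le\frac{h^{\alpha-1}}{h'}+\frac{h'^{\,\alpha-1}}h .
\]
The first follows by comparing $x$ with $h/p$. The second is the rearrangement inequality.

Let $X\succeq0$. Sum the first inequality over the eigenvalues $x$ of $X$ and $h$ of $H$, with weights $|\langle x|D|h\rangle|^2$. Sum the second over pairs of eigenvalues of $H$, with weights $|\langle h|D|h'\rangle|^2$. This gives
\begin{align}
 \tr[X^{\alpha-2}D^2]&\le p\tr[X^{\alpha-1}V]+p^{2-\alpha}\tr[H^{\alpha-2}D^2]\nonumber\\
 &\le p\tr\bigl[\bigl(X^{\alpha-1}+(H/p)^{\alpha-1}\bigr)V\bigr].\label{eq:key}
\end{align}
Since $V\preceq K^2H$, block positivity also holds with $V/K$ in place of $D$, and so does~\eqref{eq:key}.

For Hermitian $C,C'$ and integers $0\le i\le r$, Cauchy--Schwarz and the weighted AM--GM inequality in an eigenbasis of $X$ give
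\[
 |\tr[X^iCX^{r-i}C']|^2\le\tr[X^rC^2]\,\tr[X^rC'^{\,2}].
\]
For $0\le t\le1$, let $X_t:=Z+tD\succeq0$ and $u(t):=\tr[(X_t^{\alpha-1}+(H/p)^{\alpha-1})V]$. The last two displays give
\[
 |u'(t)|\le\alpha Kp\,u(t)\le\tfrac12u(t),\qquad
 \frac{d^2}{dt^2}\tr X_t^\alpha\le\alpha^2p\,u(t).
\]
By Gr\"onwall's inequality, $u(t)\le2u(0)$. Taylor's formula now yields
\[
 \tr X_1^\alpha\le\tr Z^\alpha+\alpha\tr[Z^{\alpha-1}D]+\alpha^2p\,u(0),
\]
which is the claim.
\end{proof}

\section{Proofs of the corollaries}\label{app:cor}

If $k=\Sc(\ell)$, then Cauchy--Schwarz shows that every prior on $\Cl$ satisfies
\begin{equation}\label{eq:need}
 \E(1+\langle\bm\theta,\bm\theta'\rangle)^k=|\xi_k|_2^2\ge\tfrac49e^\ell\ge e^{\ell/6}.
\end{equation}

\begin{proof}[Proof of Corollaries~\ref{cor:induced} and~\ref{cor:adaptive}]
\textbf{Lower bounds.}
Let $\Cl$ be the unitary orbit used in~\cite{GJD}. For even $\dout$, the eigenvalues of $\theta$ are $\pm\varepsilon$. For odd $\dout$, they are $\varepsilon\dout/(\dout-1)$ and $-\varepsilon\dout/(\dout+1)$. On this orbit $\|\rho-\tau\|_1=\varepsilon$ and $\rho\preceq3\tau$. If $\varepsilon\le1/2$, then also $\rho\succeq\tau/3$.

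A point mass has $|\xi_k|_2^2\le\exp(O(k\varepsilon^2))$. The Haar prior has $|\xi_k|_2^2\le\exp(O(k^2\varepsilon^4/\dout^2))$, for both parities, by~\cite[Appendix~E]{GJD}. So~\eqref{eq:need} gives
\[
 \Sc(\ell)=\Omega\bigl((\dout\sqrt\ell+\ell)/\varepsilon^2\bigr).
\]
The lower bounds follow from Theorems~\ref{thm:na} and~\ref{thm:ad}. For state-replacement channels, use the orbit with parameter $2\varepsilon$, as in~\cite{GJD}. The channel $\M_{v,\rho}$ has both $\rho$ and $\tau$ as outputs, and every state is at distance at least $\varepsilon$ from one of them.

\textbf{Upper bound.}
By Theorem~\ref{thm:up}, it suffices to test $\tau$ against all states with $\|\rho-\tau\|_1\ge\varepsilon$ using $O((\dout\sqrt\ell+\ell)/\varepsilon^2)$ copies, with false-alarm probability $e^{-\ell}$.

First consider the orbit of the state $\rho_0$ that has each eigenvalue $(1\pm\varepsilon/2)/\dout$ with multiplicity $\lfloor\dout/2\rfloor$, and one eigenvalue $1/\dout$ if $\dout$ is odd. Here $\rho\preceq2\tau$ and $|\theta|_2^2\ge\varepsilon^2/6$. Let $r:=\dout^2-1$. The statistic $u|\bm y_u|_2^2$ has mean $r+u|\theta|_2^2$ and variance $2r+4u|\theta|_2^2$. At $\theta=0$, the standard chi-squared tail bound shows that it exceeds $r+2\sqrt{rx}+2x$ with probability at most $e^{-x}$. Take $x=\ell+3$, and let $u$ be a large constant times $(\dout\sqrt\ell+\ell)/\varepsilon^2$. Chebyshev's inequality and Lemma~\ref{lem:transfer} give the required test for this orbit.

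Average this test over unitaries and permutations, so that it depends only on the outcome $\lambda$ of weak Schur sampling. By the Neyman--Pearson lemma, we may take it to be a nondecreasing function of the ratio of Schur polynomials $s_\lambda(\rho_0)/s_\lambda(\tau)$. We use two known facts.
\begin{itemize}
\item For nonnegative $x$, the ratio $s_\lambda(x)/s_\lambda(1,\ldots,1)$ is nondecreasing in the dominance order on $\lambda$~\cite{Sra}.
\item If the spectrum of $\rho$ majorizes that of $\rho_0$, their weak Schur samples can be coupled so that the first always dominates the second~\cite{OW16}.
\end{itemize}
So the test keeps its power on every $\rho$ that majorizes $\rho_0$.

Suppose that $\|\rho-\tau\|_1\ge\varepsilon$. The sum of the $j$ largest eigenvalues of $\rho-\tau$ is concave in $j$, vanishes at $0$ and $\dout$, and has maximum at least $\varepsilon/2$. It is therefore at least $\varepsilon\min\{j,\dout-j\}/(2\dout)$, which is the corresponding sum for $\rho_0$. Hence $\rho$ majorizes $\rho_0$.
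\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
We apply Theorems~\ref{thm:na} and~\ref{thm:up}, with $\ell=\din\ge2$.

(a) Uniformity testing with error $e^{-\ell}$ takes $O((\sqrt{\dout\ell}+\ell)/\varepsilon^2)$ samples~\cite{DGPP}. For the lower bound, restrict $\Cl$ to the diagonal $\theta$ that equal $\pm\frac{3\varepsilon}2(1,-1)$ on each of $\lfloor\dout/2\rfloor$ fixed disjoint pairs of coordinates. Independent signs give $|\xi_k|_2^2\le\exp(O(k^2\varepsilon^4/\dout))$, and a point mass gives $\exp(O(k\varepsilon^2))$. Eqn.~\eqref{eq:need} then matches the upper bound.

(b) The Pauli strings other than $I$ form an orthonormal basis of $\mathsf E$. Reject if some coordinate of $\bm y_u$ exceeds $\varepsilon/2$. The two errors are at most $\dout^2e^{-u\varepsilon^2/8}$, so Lemma~\ref{lem:transfer} gives $\Sc(\ell)=O((\ell+\ln\dout)/\varepsilon^2)$. The uniform prior has $|\xi_k|_2^2\le1+e^{k\varepsilon^2}/(\dout^2-1)$, and~\eqref{eq:need} gives the matching lower bound.
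\end{proof}

\end{document}
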